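# The Optimal Contraction Rate: Attainment, Sharp Overshoot Bounds, and Floquet Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental input-to-state stability (ISS) estimate involves an exponential rate and an overshoot constant. We study such estimates at the optimal rate $b^*$ for two classes of time-invariant nonlinear control systems in dimension $n$. Systems in the first class have a bounded Jacobian and are controllable in a fixed time. Systems in the second have a Hölder Jacobian and contract on a compact set, with inputs in a compact set. In both classes, $b^*$ is attained with finite overshoot, and is certified by a Finsler metric, unless the variational system has an invariant distribution. A rank test at a single equilibrium excludes this obstruction. The test holds on an open and dense set of $C^r$ contracting systems, $r\ge2$, on a smooth convex trapping region, when the input set has nonempty interior. Whether or not the rate is attained, the sensitivity is at most $C(1+t)^{n-1}e^{b^*t}$. The degree is sharp, and $C$ depends only on the constants in the assumptions. In the second class, $b^*$ is consequently Hölder continuous in the vector field, with the sharp exponent $1/n$ for Lipschitz Jacobians. In the first class, periodic orbits of period at most $P$ determine $b^*$ within $C/P$, and controllability in arbitrarily short time makes the metric a constant norm.

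**Keywords:** Contraction Theory; Input-to-State Stability; Extremal Metrics; Floquet Exponents.

## 1 Introduction

Contraction theory [2, 3, 4] uses the variational system to certify that trajectories approach one another. For a control system, the outcome is an incremental ISS estimate [5], whose quality is measured by an exponential rate $b$ and an overshoot constant $k$. For linear systems, the trade-off between the two is classical. The best rate is the spectral abscissa, it is attained for almost every matrix, and a Jordan block costs at most a factor $t^{n-1}$. We ask how much of this remains true for nonlinear systems under arbitrary inputs.

Converse theorems for contraction, such as [6], usually give up part of the rate. Kawano and Bullo [1] remove this loss: for a *given* pair $(b,k)$, they relate the ISS-type estimate to Lyapunov conditions with the same pair. This leaves open which pairs occur, and in particular whether the best rate has a certificate at all. For switched linear systems, the answer comes from the theory of the joint spectral radius [7–12]. Its extension to state-dependent matrices in [14] needs a fiber-bunching condition, which excludes systems with well-separated time scales.

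We treat two classes of time-invariant systems. The *controllable case* requires a bounded Jacobian and controllability in a fixed time, but no stability or compactness. The *compact case* requires compact state and input sets, a Hölder Jacobian, and contraction at some rate, but no controllability. Neither requires fiber bunching.

Our contributions are the following. First, the optimal rate is attained unless there is an invariant distribution. This global property can be guaranteed from two derivatives of the vector field at one equilibrium, and it is generic among smooth contracting systems on a trapping region. Second, no system in either class is worse than a Jordan block, with a constant that is known in advance. In the compact case, this yields a sharp perturbation bound for the optimal rate. Third, in the controllable case, exponential incremental stability is equivalent to a Floquet test over bounded periods. If the system is controllable in arbitrarily short time, it is also equivalent to contraction in a constant norm. Section 2.4 compares these results with earlier work, and Section 4 treats discrete time.

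*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm. Another state norm changes overshoots by a bounded factor and does not change rates. The spectral radius is $\rho(\cdot)$, the $\alpha$-Hölder constant of a map $g$ is $[g]_\alpha$, and $\operatorname{ad}_AZ:=AZ-ZA$.

## 2 Input-to-State Stability at the Optimal Rate

### 2.1 Variational Systems and Admissible Rates

Consider the system
$$\dot x=f(x,u),\qquad x\in X\subset\mathbb R^n,\quad u\in U\subset\mathbb R^m, \tag{1}$$
with piecewise continuous inputs. Its solution is $\phi(t,x,u)$, and $\Phi(t,x,u):=\mathsf D_x\phi(t,x,u)$ is the transition matrix of the variational system.

**Assumption 1 (Bounded Jacobian).** The maps $f$ and $\mathsf D_xf$ are continuous on $\mathbb R^n\times\mathbb R^m$. The sets $X$ and $U$ are nonempty, solutions starting in $X$ remain in $X$ for all $t\ge0$, and $\|\mathsf D_xf\|\le L$ on $X\times U$.

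With $\ell$ a Lipschitz constant of $f$ in $u$, the estimate studied in [1] is
$$|\phi(t,y,v)-\phi(t,x,u)|\le ke^{bt}|y-x|+k\ell\int_0^te^{b(t-\tau)}|v(\tau)-u(\tau)|\,d\tau. \tag{2}$$
Define the worst-case sensitivity, the optimal rate, and the optimal overshoot by
$$M(t):=\sup_{x\in X,\,u}\|\Phi(t,x,u)\|,\qquad b^*:=\lim_{t\to\infty}\frac{\ln M(t)}t,\qquad k(b):=\sup_{t\ge0}e^{-bt}M(t).$$
Since $M$ is submultiplicative, the limit exists, $|b^*|\le L$, and $M(t)\ge e^{b^*t}$. If $X$ is convex with nonempty interior, then (2) holds if and only if $k\ge k(b)$; see [1] and Section 5.6. Clearly $k(b)$ is finite for $b>b^*$ and infinite for $b<b^*$. We call the optimal rate *attained* if $k(b^*)<\infty$.

Whenever $k(b)<\infty$, the function used in [1],
$$V_b(x,\xi):=\sup_{t\ge0,\,u}e^{-bt}|\Phi(t,x,u)\xi|,$$
is a norm in $\xi$ and satisfies
$$|\xi|\le V_b(x,\xi)\le k(b)|\xi|,\qquad V_b\big(\phi(t,x,u),\Phi(t,x,u)\xi\big)\le e^{bt}V_b(x,\xi). \tag{3}$$

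We work under either of the next two assumptions.

**Assumption 2 (Controllable Case).** There is $T>0$ such that, for all $x,y\in X$, some input gives $\phi(T,x,u)=y$.

**Assumption 3 (Compact Case).** The sets $X$ and $U$ are compact. There are $D,H>0$, $\alpha\in(0,1]$, $b_0<0$ and $k_0\ge1$ such that $\operatorname{diam}X\le D$, $[\mathsf D_xf(\cdot,u)]_\alpha\le H$ on $X$ for all $u\in U$, and
$$M(t)\le k_0e^{b_0t},\qquad |\phi(t,x,u)-\phi(t,y,u)|\le k_0e^{b_0t}|x-y|$$
for all $t\ge0$, $x,y\in X$ and inputs $u$.

The *data* are $(n,L,T)$ in the controllable case and $(n,L,D,H,\alpha,b_0,k_0)$ in the compact case. The letter $C$ denotes positive constants that depend only on the data.

**Remark 4 (Globally Contracting Systems).** Suppose that $f$ is $C^2$ and (2) holds on $\mathbb R^n$ with $b<0$. For compact $U$, the reachable set of any ball is bounded. Its closure $X$ satisfies Assumptions 1 and 3 with $\alpha=1$. ◁

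In the controllable case, set $K:=X$. In the compact case, let $K$ be the attractor
$$K:=\bigcap_{t\ge0}\overline{\{\phi(t,x,u):x\in X,\ u\text{ an input}\}}.$$
It is nonempty, compact and forward invariant.

**Definition 5 (Irreducibility).** An *invariant distribution* is a family of subspaces $E(x)\subset\mathbb R^n$, $x\in K$, of a common dimension in $\{1,\dots,n-1\}$, such that $\Phi(t,x,u)E(x)=E(\phi(t,x,u))$ for all $t\ge0$, $x\in K$ and $u$. In the compact case, $E$ must also be continuous. The system is *irreducible* if it has no invariant distribution.

A *loop* of duration $\tau>0$ at $x\in X$ is an input with $\phi(\tau,x,u)=x$. Repeating it gives a periodic orbit with monodromy matrix $\Phi(\tau,x,u)$ and top Floquet exponent $\tau^{-1}\ln\rho(\Phi(\tau,x,u))$. Let $b_P$ be the supremum of these exponents over all loops of duration at most $P$.

### 2.2 Main Results

**Theorem 6 (Optimal Rate).** Suppose that Assumption 1 holds, together with Assumption 2 or Assumption 3.

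1. *(Attainment)* If the system is irreducible, then $k(b^*)<\infty$, so (3) holds with $b=b^*$. In the compact case, $V_{b^*}$ is $\alpha$-Hölder in $x$.
2. *(A Priori Overshoot Bound)* With or without irreducibility,
$$e^{b^*t}\le M(t)\le C(1+t)^{n-1}e^{b^*t},\qquad t\ge0. \tag{4}$$
Hence $k(b)\le C\big(1+(b-b^*)^{-1}\big)^{n-1}$ for all $b>b^*$.
3. *(Floquet Characterization)* We have $b^*=\sup_Pb_P$. In the controllable case,
$$b_P\le b^*\le b_P+C/P\qquad\text{for all }P\ge C. \tag{5}$$

*Proof.* See Sections 5.1–5.4. ∎

Irreducibility can be verified locally. Let $f(p,u_0)=0$ with $p\in X$ and $u_0\in\operatorname{int}U$, and let $f$ be $C^2$ near $(p,u_0)$. Fix an input direction $e\in\mathbb R^m\setminus\{0\}$. With all derivatives taken at $(p,u_0)$, put
$$A:=\mathsf D_xf,\qquad B:=\mathsf D_uf\,e,\qquad N:=\mathsf D_x(\mathsf D_uf\,e),\qquad Q[z]:=\sum_iz_i\,\partial_{x_i}\mathsf D_xf.$$
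Write $\chi(s):=\det(sI-A)$ and $\operatorname{adj}(sI-A)B=\sum_{j=0}^{n-1}s^jB_j$. Define the $n\times n$ matrix
$$G:=\chi(\operatorname{ad}_A)N+\sum_{j=0}^{n-1}\operatorname{ad}_A^{\,j}Q[B_j]. \tag{6}$$

**Theorem 7 (Local Test and Genericity).**

1. Under the assumptions of Theorem 6, suppose that $(A,B)$ is controllable and that $A$ and $G$ generate the algebra $\mathbb R^{n\times n}$. Then the system is irreducible, so its optimal rate is attained.
2. Let $X$ be a compact convex body with smooth boundary, let $U$ be compact with nonempty interior, and let $2\le r\le\infty$. Let $\mathcal C^r$ be the set of $C^r$ vector fields that point strictly inward on $\partial X$ for all $u\in U$ and have $b^*<0$. In the $C^r$ topology on $X\times U$, the test in item 1 holds on an open and dense subset of $\mathcal C^r$. The same is true within the subclass of systems $\dot x=g(x)+\bar Bu$.

*Proof.* See Section 5.5. ∎

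**Corollary 8 (Incremental ISS at the Optimal Rate).** Under the assumptions of Theorem 6, let $f$ be $\ell$-Lipschitz in $u$ on $X\times U$, and let the segment $[x,y]$ lie in $X$. Then
$$|\phi(t,y,v)-\phi(t,x,u)|\le\beta(t)|y-x|+\ell\int_0^t\beta(t-\tau)|v(\tau)-u(\tau)|\,d\tau$$
with $\beta(t)=C(1+t)^{n-1}e^{b^*t}$. For irreducible systems, one may take $\beta(t)=k(b^*)e^{b^*t}$.

Fast controllability removes the state dependence of the metric.

**Theorem 9 (Removal of the Overshoot by a Norm).** Suppose that Assumption 1 holds and that Assumption 2 holds for every $T>0$. If $k(b)<\infty$, then $V_b$ does not depend on $x$. The log norm $\mu$ induced by the norm $V_b$ satisfies $\mu(\mathsf D_xf)\le b$ on $X\times U$.

Both statements are proved in Section 5.6.

### 2.3 Sharpness

**Example 10 (Degree).** Let $S$ be the $n\times n$ upper shift matrix and consider $\dot x=(S-2I)x+e_nu$. This system satisfies Assumption 2 on $\mathbb R^n$ with $U=\mathbb R$, and Assumption 3 on the unit ball with $U=[-1,1]$. Here $b^*=-2$ and $M(t)\sim t^{n-1}e^{-2t}/(n-1)!$. The degree in (4) is therefore sharp in both cases. ◁

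**Example 11 (Hölder Continuity of the Jacobian).** Put $z(t):=e^{-t+2\sqrt t}$ for $t\ge9$. Define $g$ on $X=[0,e^{-3}]$ by $g(z(t)):=\dot z(t)$ and $g(0):=0$. With $a(t):=-1+t^{-1/2}$, we have $g'(z(t))=a+\dot a/a$, which is less than $-1/2$ and tends to $-1$. Thus $\dot x=g(x)$ is a $C^1$ contracting system with $b^*=-1$. However,
$$M(t)\ge\dot z(9+t)/\dot z(9)\ge e^{-6}e^{2\sqrt t}e^{-t}.$$
In the compact case, continuous differentiability alone gives no polynomial bound. ◁

### 2.4 Comparative Analyses

*Contraction and control theory:*

- The metric $V_b$ is the one in [1]. There, the pair $(b,k)$ is assumed to be admissible, and continuity of the metric is obtained for compact input sets after an arbitrarily small loss of rate. Theorem 6 supplies the admissible pairs, and in the compact case it gives a Hölder metric with no loss. Unlike [1], we do not treat time-varying vector fields.
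- Floquet and Lyapunov spectra of control systems are compared in [15], using accessibility of the projectivized variational system. Item 3 imposes no such condition, and (5) is quantitative.
- For Lur'e systems, incremental stability is related to a time-varying linear problem in [18]. Theorem 9 gives a reduction of this kind without any feedback structure.

*Switched linear systems:*

- The linear counterparts of items 1 and 3 are the theorems of Barabanov [7, 9] and of Berger and Wang [8], with the quantitative form due to Bochi [10]. Our use of the kernel of a limiting seminorm follows the linear arguments in [7, 16].
- The linear counterparts of (4) and of Corollary 13 below were conjectured in [11]. Proofs are presented in [12, Theorems 2.1 and 2.3]. Those results concern arbitrary products from one set of matrices, whereas here the available matrices depend on the state.

*Linear cocycles:*

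- For Hölder cocycles over hyperbolic systems, Kalinin [13] bounds the growth by the periodic data up to a factor $c_\varepsilon e^{\varepsilon t}$. We derive the compact case of item 3 from his theorem. Items 1 and 2 do not use it.
- Bochi and Garibaldi [14] obtain extremal norms and growth bounds under fiber bunching. For $\alpha=1$, that condition would essentially require the fastest mode of (1) to decay less than twice as fast as the slowest. We need no such restriction. Their cocycles may depend on the future as well as the past, so neither result contains the other.

## 3 Applications

### 3.1 Semilinear Systems and Neural Networks

**Corollary 12 (Necessity of Norm-Based Contraction).** Consider $\dot x=\bar Ax+\bar Bu+h(x)$ with $X=\mathbb R^n$ and $U=\mathbb R^m$. Suppose that $(\bar A,\bar B)$ is controllable, $h$ is $C^1$, and $h$ and $\mathsf Dh$ are bounded. Then the following properties are equivalent:

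1. estimate (2) holds for some $b<0$ and $k\ge1$;
2. $\sup_x\mu(\bar A+\mathsf Dh(x))<0$ for the log norm $\mu$ of some norm;
3. the Floquet exponents of all periodic orbits, under all periodic inputs, have a common negative upper bound;
4. $b_P<-C/P$ for some $P\ge C$, where $C$ is the constant in (5) for $T=1$.

*Proof.* The system is controllable in every time $T>0$; cf. [17]. Indeed, under the input $u(s)=\bar B^\top e^{\bar A^\top(T-s)}\eta$, the endpoint is $W\eta$ plus a bounded continuous function of $\eta$, where $W$ is the invertible controllability Gramian. Such a map is onto by Brouwer's theorem. Items 1, 3 and 4 are then equivalent to $b^*<0$ by Theorem 6. Item 2 implies $b^*<0$, and Theorem 9 gives the converse. ∎

The corollary covers Hopfield networks with bounded $C^1$ activations of bounded slope, distinct leak rates, and a single unbounded input that enters every neuron. For these networks, state-dependent metrics uniformly equivalent to a norm certify nothing more than constant norms do.

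### 3.2 Sensitivity of the Optimal Rate

**Corollary 13 (Perturbation Bound).** Let $f$ and $g$ satisfy Assumptions 1 and 3 with the same $X$, $U$ and data. If
$$\delta:=\sup_{X\times U}|f-g|^\alpha+\sup_{X\times U}\|\mathsf D_xf-\mathsf D_xg\|\le1,$$
then $|b^*(f)-b^*(g)|\le C\delta^{1/n}$.

*Proof.* See Section 5.6. ∎

For $\alpha=1$ the exponent is sharp. Adding $\varepsilon\in(0,1)$ to the lower left entry of the matrix in Example 10 changes $b^*$ by $\varepsilon^{1/n}$.

## 4 Discrete-Time Case

Consider $x(t+1)=f(x(t),u(t))$, and read the definitions of Section 2.1 with integer times.

**Theorem 14 (Optimal Rate in Discrete Time).** In Assumption 1, replace the Jacobian bound by the requirement that $\mathsf D_xf$ be invertible with $\|(\mathsf D_xf)^{\pm1}\|\le e^L$ on $X\times U$. Then Theorem 6 holds in discrete time.

*Proof.* Sections 5.1–5.4 apply with two changes. The integral in (13) becomes $\sum_{s=0}^{t-1}M(t-s-1)e^{\alpha b_0s}M(s)$, by (7). In Section 5.3, the segment length $t$ is rounded down to an integer. ∎

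**Example 15 (Singular Jacobians).** Without invertibility, the degree is not bounded in terms of $n$. Fix $d\ge1$ and points $p_1,\dots,p_d\in\mathbb R^2$ at mutual distance at least $5$. Let $\psi:\mathbb R^2\to\mathbb R^2$ be smooth, with $\psi(z)=z$ for $|z|\le1$ and $\psi(z)=0$ for $|z|\ge2$. Let the input select one of the maps
$$x\mapsto p_i+\theta J\psi(x-p_i)\quad(i\le d),\qquad x\mapsto p_{i+1}+\theta R\psi(x-p_i)\quad(i<d),$$
where $J=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $R=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For small $\theta>0$, each map is a contraction into a unit ball about some $p_i$. After one step, every nonzero Jacobian product has the form $\theta^tJ^{t_j}R\cdots RJ^{t_1}$ with $j\le d$. Hence $b^*=\ln\theta$. The choice $j=d$ and $t_1=\dots=t_d=s$ gives $M(t)\ge s^d\theta^t$ at $t=ds+d-1$. ◁

## 5 Proofs

### 5.1 A Deflation Lemma

Let $\mathcal A$ be a nonempty alphabet. For $a\in\mathcal A$, let $F_a:X\to X$ and $A_a:X\to GL(n,\mathbb R)$. For a word $w=a_1\cdots a_s$ of length $|w|=s$ and a point $x=x_0$, put $x_j:=F_{a_j}(x_{j-1})$ and
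$$F_w(x):=x_s,\qquad A_w(x):=A_{a_s}(x_{s-1})\cdots A_{a_1}(x_0).$$

**Lemma 16 (Deflation).** Let $\|A_a(x)\|\le\Lambda$ and $\|A_a(x)^{-1}\|\le\Lambda'$, with $\Lambda,\Lambda'\ge1$. Suppose that one of the following holds.

(a) For all $x,y\in X$, some letter $a$ gives $F_a(x)=y$. In this case, put $K:=X$.

(b) $X$ is compact with diameter at most $D$, each $F_a$ is $\theta$-Lipschitz with $\theta>0$, $[A_a]_\alpha\le H'$, and $\Lambda\theta^\alpha\le1/2$. In this case, put $K:=\bigcap_r\overline{\bigcup_{|z|=r}F_z(X)}$.

Suppose also that $\Gamma(\lambda):=\sup_{w,\,x\in K}\lambda^{-|w|}\|A_w(x)\|$ is finite for every $\lambda>1$. Then
$$\|A_w(x)\|\le C(1+|w|)^{n-1}\qquad\text{for all }w\text{ and all }x\in X.$$
Here $C$ depends only on $n,\Lambda,\Lambda'$ and, in case (b), on $\theta,\alpha,H',D$. In particular, it does not depend on $\Gamma$.

*Proof.* In case (b), $K$ is nonempty and compact, $F_a(K)\subset K$, and $\theta<1$. We repeatedly use the identity
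$$Y_s\cdots Y_1-\tilde Y_s\cdots\tilde Y_1=\sum_{j=1}^s\tilde Y_s\cdots\tilde Y_{j+1}\,(Y_j-\tilde Y_j)\,Y_{j-1}\cdots Y_1. \tag{7}$$

Fix $\varepsilon\in(0,1]$. No constant $C$ below depends on $\varepsilon$. Our first goal is
$$\|A_w(x)\|\le C\varepsilon^{1-n}e^{n\varepsilon|w|},\qquad x\in K. \tag{8}$$
We gain control of one direction at a time. The induction hypothesis at stage $i$ is that there are orthogonal projections $\Pi(x)$ of rank $i$, for $x\in K$, with
$$\|\Pi(F_w(x))A_w(x)\|\le\kappa_ie^{i\varepsilon|w|}\qquad\text{for all }w\text{ and }x\in K, \tag{9}$$
where $\kappa_0=0$ and $\kappa_i\le C\varepsilon^{1-i}$. In case (b), we also require $[\Pi]_\alpha\le C$. Stage $0$ holds with $\Pi=0$, and stage $n$ is (8). We show that stage $i<n$ implies either (8) or stage $i+1$.

**Step 1: Deflated products.** Define $\tilde A_a(x):=A_a(x)(I-\Pi(x))$, with products $\tilde A_w(x)$ taken along the same maps $F_a$. Put
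$$\lambda:=e^{(i+1)\varepsilon},\qquad \beta:=1+\Lambda\kappa_i/\varepsilon\le C\varepsilon^{-i},\qquad \gamma_s:=\lambda^{-s}\sup_{|w|=s,\,x\in K}\|\tilde A_w(x)\|.$$
Note that
$$\sum_{j\ge1}\lambda^{-j}\Lambda\kappa_ie^{i\varepsilon(j-1)}\le\Lambda\kappa_i\sum_{j\ge1}e^{-\varepsilon j}\le\beta-1. \tag{10}$$
We claim that either (8) holds, or there are $\gamma>2$, a word $w$ of length $s$, and $\bar x\in K$ such that
$$\max_{j\le s}\gamma_j\le\gamma,\qquad \|\tilde A_w(\bar x)\|\ge\gamma\lambda^s/2, \tag{11}$$
$$\|\tilde A_w(F_z(x))A_z(x)\|\le\gamma\beta\lambda^{s+|z|}\qquad\text{for all words }z\text{ and }x\in K. \tag{12}$$

Suppose first that $\gamma:=\sup_j\gamma_j$ is finite. Expand $A_z(x)-\tilde A_z(x)$ by (7), using $A_a-\tilde A_a=A_a\Pi$, and multiply on the left by $\tilde A_w(F_z(x))$. By (9), the $j$th term has norm at most $\gamma\lambda^{s+|z|-j}\Lambda\kappa_ie^{i\varepsilon(j-1)}$. Also $\|\tilde A_w(F_z(x))\tilde A_z(x)\|\le\gamma\lambda^{s+|z|}$. Thus (10) gives (12) for every $w$. If $\gamma\le2$, taking $w$ empty yields (8). Otherwise, choose $w$ and $\bar x$ that satisfy (11).

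Suppose next that $(\gamma_j)$ is unbounded. Choose $s$ such that
$$\gamma:=\gamma_s=\max_{j\le s}\gamma_j>\max\{2,\Gamma(\lambda)\},$$
and then choose $w$ and $\bar x$ that satisfy (11). With $y:=F_z(x)$, expand $A_w(y)-\tilde A_w(y)$ by (7) and multiply on the right by $A_z(x)$. By (9), the $j$th term has norm at most $\gamma\lambda^{s-j}\Lambda\kappa_ie^{i\varepsilon(|z|+j-1)}$. Also $\|A_w(y)A_z(x)\|\le\Gamma(\lambda)\lambda^{s+|z|}\le\gamma\lambda^{s+|z|}$. Again (10) gives (12), which proves the claim.

**Step 2: One more row.** Let $\nu$ be a unit row vector with $|\nu\tilde A_w(\bar x)|=\|\tilde A_w(\bar x)\|$, and define
$$\omega(x):=\nu\tilde A_w(x)/\|\tilde A_w(\bar x)\|,\qquad x\in K.$$
Since $\gamma>2$, (11) forces $s\ge1$, so $\omega(\bar x)\Pi(\bar x)=0$. By (11) and (12),
$$|\omega(\bar x)|=1,\qquad|\omega(x)|\le2,\qquad|\omega(F_z(x))A_z(x)|\le2\beta\lambda^{|z|}.$$
In case (b), we have $\|\tilde A_a\|\le\Lambda$ and $[\tilde A_a]_\alpha\le H'+\Lambda[\Pi]_\alpha\le C$. Applying (7) to the deflated products along the orbits of $x,y\in K$ gives
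$$\|\tilde A_w(x)-\tilde A_w(y)\|\le\sum_{j=1}^s\gamma\lambda^{s-j}\,C(\theta^{j-1}|x-y|)^\alpha\Lambda^{j-1}\le C\gamma\lambda^s|x-y|^\alpha.$$
Hence $[\omega]_\alpha\le C$, however long $w$ is.

**Step 3: Transport to every state.** Let the rows of the $i\times n$ matrix $R_0$ be an orthonormal basis of the range of $\Pi(\bar x)$, and put
$$R(x):=\begin{pmatrix}R_0\Pi(x)\\ \omega(x)\end{pmatrix}.$$
Then $R(\bar x)$ has orthonormal rows, $\|R(x)\|\le3$, and
$$\|R(F_z(x))A_z(x)\|\le(\kappa_i+2\beta)\lambda^{|z|}$$
for all words $z$ and all $x\in K$. We now choose words $z(x)$ of a common length $r\le C$ such that the least singular value of $R(F_{z(x)}(x))$ is at least $1/2$.

In case (a), take $r=1$ and a letter that sends $x$ to $\bar x$. In case (b), $[R]_\alpha\le C$, so some $r\le C$ satisfies $[R]_\alpha(2\theta^rD)^\alpha\le1/2$. Each set $F_z(X)$ with $|z|=r$ has diameter at most $\theta^rD$, and $\bar x$ lies in the closure of their union. One word $z$ therefore sends all of $X$ to within $2\theta^rD$ of $\bar x$. Take $z(x):=z$.

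Define $S(x):=R(F_{z(x)}(x))A_{z(x)}(x)$. Its least singular value is at least $(\Lambda')^{-r}/2$. The projection $\Pi':=S^\top(SS^\top)^{-1}S$ thus has rank $i+1$ and satisfies $|\Pi'(x)\xi|\le C|S(x)\xi|$. For any word $w'$, appending $z(F_{w'}(x))$ to $w'$ gives
$$\|\Pi'(F_{w'}(x))A_{w'}(x)\|\le C(\kappa_i+2\beta)\lambda^{|w'|+r}\le C\varepsilon^{-i}e^{(i+1)\varepsilon|w'|}.$$
In case (b), the word $z$ does not depend on $x$. So $\|S\|$ and $[S]_\alpha$ are at most $C$, and hence $[\Pi']_\alpha\le C$. This establishes stage $i+1$, and (8) follows.

**Step 4: Conclusion.** Taking $\varepsilon=1/(1+|w|)$ in (8) proves the lemma on $K$. In case (b), let $x\in X$ and $y\in K$. Apply (7) with $Y_j$ along the orbit of $x$ and $\tilde Y_j$ along the orbit of $y$. This gives
$$\|A_w(x)-A_w(y)\|\le C(1+|w|)^{n-1}H'D^\alpha\sum_{j\ge1}(\Lambda\theta^\alpha)^{j-1},$$
which extends the bound to $X$. ∎

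### 5.2 Proof of Theorem 6, Item 2

For a step $T$ and a rate $b\in[b^*,L]$, let $\mathcal A$ be the set of inputs on $[0,T]$. Put $F_a:=\phi(T,\cdot,a)$ and $A_a:=e^{-bT}\Phi(T,\cdot,a)$. Then $\|A_a^{\pm1}\|\le e^{2LT}$, and $\Gamma(\lambda)<\infty$ for every $\lambda>1$. Since $M(t)\le e^{LT}M(\lfloor t/T\rfloor T)$, the conclusion of Lemma 16 gives $M(t)\le C(1+t)^{n-1}e^{bt}$ whenever $T$ and the constants in the lemma depend only on the data.

*(Controllable case)* Take $T$ from Assumption 2 and $b=b^*$. Then (a) holds, and (4) follows.

*(Compact case)* Variation of constants for the variational systems along $\phi(\cdot,x,u)$ and $\phi(\cdot,y,u)$ yields
$$\|\Phi(t,x,u)-\Phi(t,y,u)\|\le Hk_0^\alpha|x-y|^\alpha\int_0^tM(t-s)e^{\alpha b_0s}M(s)\,ds. \tag{13}$$
We lower the rate in finitely many rounds. Put $\eta:=\alpha|b_0|/2$. Suppose that $M(t)\le k_1e^{b_1t}$, where $b_1\le b_0$ and $k_1\ge1$ depend only on the data. Initially, $(b_1,k_1)=(b_0,k_0)$.

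Take $b:=\max\{b^*,b_1-\eta\}$, and let $T$ be the least positive integer with $k_1k_0^\alpha e^{-\eta T}\le1/4$. We may use $\Lambda=k_1e^{\eta T}$ and $\theta=k_0e^{b_0T}$, so that
$$\Lambda\theta^\alpha\le1/4. \tag{14}$$
By (13), $[A_a]_\alpha\le C$. Thus (b) holds, and $M(t)\le C(1+t)^{n-1}e^{bt}$.

If $b=b^*$, this is (4). Otherwise $M(t)\le Ce^{(b_1-\eta/2)t}$, and we repeat the argument with $b_1-\eta/2$ in place of $b_1$. Every such rate is at least $b^*\ge-L$, so there are at most $1+2L/\eta$ rounds.

In both cases, the bound on $k(b)$ follows by maximizing $(1+t)^{n-1}e^{-(b-b^*)t}$ over $t\ge0$. ∎

### 5.3 Proof of Theorem 6, Item 3

Repeating a loop $r$ times gives $\rho(\Phi(\tau,x,u))^r\le M(r\tau)$. Hence $b_P\le b^*$.

*(Controllable case)* We use Bochi's inequality [10, Theorem B]. There are constants $J_n\in\mathbb N$ and $C_n\ge1$ such that every bounded set $\mathcal M$ of $n\times n$ matrices satisfies
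$$\hat\rho(\mathcal M):=\lim_{r\to\infty}\sup_{Y\in\mathcal M^r}\|Y\|^{1/r}\le C_n\max_{1\le j\le J_n}\sup_{Y\in\mathcal M^j}\rho(Y)^{1/j},$$
where $\mathcal M^r$ is the set of products of $r$ elements.

Fix $p\in X$ and $t>0$. Let $\mathcal M$ consist of the monodromy matrices of the loops at $p$ with duration in $[t,t+2nT]$. This set is bounded.

Cut an arbitrary trajectory of duration $rt$ into $r$ equal segments, with endpoints $x_0,\dots,x_r$ and transition matrices $\Phi_1,\dots,\Phi_r$. Let $O_j$ and $R_j$ be the transition matrices of connections of duration $T$ from $p$ to $x_j$ and from $x_j$ to $p$, respectively. With $Z_j:=R_jO_j$, we have
$$\Phi_r\cdots\Phi_1=O_rY_r\cdots Y_1O_0^{-1},\qquad Y_j:=Z_j^{-1}R_j\Phi_jO_{j-1}.$$
The eigenvalues of $Z_j^{-1}$ have modulus at most $e^{2LT}$. The Cayley–Hamilton theorem therefore gives
$$Z_j^{-1}=\sum_{l=0}^{n-1}c_{jl}Z_j^l,\qquad\sum_l|c_{jl}|\le c:=(1+e^{2LT})^n.$$
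Each $Z_j^lR_j\Phi_jO_{j-1}$ is the monodromy matrix of a loop at $p$ of duration $t+2(l+1)T$, so it lies in $\mathcal M$. It follows that
$$M(rt)\le e^{2LT}c^r\sup_{Y\in\mathcal M^r}\|Y\|,$$
and hence $\hat\rho(\mathcal M)\ge e^{b^*t}/c$.

Bochi's inequality now provides $j\le J_n$ and a loop of duration $\tau\in[jt,j(t+2nT)]$ whose monodromy matrix $Y$ satisfies
$$\ln\rho(Y)\ge j\big(b^*t-\ln(2cC_n)\big)\ge b^*\tau-j\big(2nLT+\ln(2cC_n)\big).$$
Its Floquet exponent is at least $b^*-C/t$. For $P\ge4nJ_nT$, the choice $t=P/(2J_n)$ ensures $\tau\le P$ and proves (5).

*(Compact case)* We use the following case of [13, Theorem 1.3]. Consider a Hölder $GL(n,\mathbb R)$-valued cocycle over the two-sided shift on finitely many symbols. If its product over each periodic orbit has spectral radius at most one, then for every $\lambda>1$ its products of length $s$ are bounded by a constant times $\lambda^s$.

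Take $T$, $F_a$ and $A_a$ from the last round of Section 5.2, in which $b=b^*$. Suppose that $\sup_Pb_P<b^*$. Choose $\zeta>0$ with $\sup_Pb_P\le b^*-\zeta$ and $e^{\zeta T}\le2$.

Let $\mathcal A'\subset\mathcal A$ be finite and nonempty. For $\mathbf a\in(\mathcal A')^{\mathbb Z}$, the limit
$$\pi(\mathbf a):=\lim_{r\to\infty}F_{a_{-1}}\circ\dots\circ F_{a_{-r}}(x)$$
does not depend on $x\in X$. The map $\pi$ is Hölder, and its image is the set $K$ of Lemma 16 for the alphabet $\mathcal A'$.

The cocycle $\mathbf a\mapsto e^{\zeta T}A_{a_0}(\pi(\mathbf a))$ is therefore Hölder. Periodic sequences give loops of (1), so its periodic products have spectral radius at most one. By the quoted theorem and (14), Lemma 16 applies to the matrices $e^{\zeta T}A_a$, $a\in\mathcal A'$. It gives
$$\|A_w(x)\|\le C(1+s)^{n-1}e^{-\zeta Ts}$$
for all $x\in X$ and all words of length $s$ over $\mathcal A'$.

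The constant does not depend on $\mathcal A'$, and every word uses finitely many letters. So the bound holds for all words over $\mathcal A$. For large $s$, this contradicts $M(sT)\ge e^{b^*sT}$. ∎

### 5.4 Proof of Theorem 6, Item 1

**Step 1: Estimates for $V_b$.** In the compact case, suppose that $k(b)<\infty$. In (13), bound $M(t-s)$ by $k(b)e^{b(t-s)}$ and $M(s)$ by (4). Since $b\ge b^*$, this gives
$$|V_b(x,\xi)-V_b(y,\xi)|\le Ck(b)|x-y|^\alpha|\xi|. \tag{15}$$

Let $K_0:=K$ in the compact case. In the controllable case, let $K_0:=\{p\}$ for a fixed $p\in X$. For $b\in(b^*,b^*+1]$, let $m_b\ge1$ be the maximum of $V_b(x,\xi)$ over $x\in K_0$ and $|\xi|=1$. We claim that
$$k(b)\le Cm_b. \tag{16}$$
Note that $k(b)$ is the supremum of $V_b(x,\xi)$ over $x\in X$ and $|\xi|=1$. In the controllable case, (16) follows from (3) along a connection from $p$ to $x$.

In the compact case, every trajectory is within $k_0e^{b_0r}D$ of $K$ at time $r$. Split the supremum that defines $V_b$ at time $r$. Then (4) and (15) give
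$$k(b)\le C(1+r)^{n-1}\big(m_b+k(b)e^{\alpha b_0r}\big).$$
Choosing $r$ with $C(1+r)^{n-1}e^{\alpha b_0r}\le1/2$ proves (16).

**Step 2: A limiting seminorm.** Define
$$q(x,\xi):=\limsup_{b\downarrow b^*}V_b(x,\xi)/k(b).$$
This is a seminorm in $\xi$ with $q(x,\xi)\le|\xi|$. By (3),
$$q\big(\phi(t,x,u),\Phi(t,x,u)\xi\big)\le e^{b^*t}q(x,\xi). \tag{17}$$
In the compact case, $q$ is continuous by (15). In both cases, the functions $V_b/k(b)$ are equicontinuous on the compact set $K_0\times\{|\xi|=1\}$. Hence (16) shows that $q$ does not vanish identically over $K$.

**Step 3: Its kernel.** Let $E(x):=\{\xi:q(x,\xi)=0\}$. By (17), $\Phi(t,x,u)E(x)\subset E(\phi(t,x,u))$. So $\dim E$ is nondecreasing along trajectories. Let $d<n$ be its minimum over $K$, attained at $y\in K$.

In the controllable case, every $x\in X$ can be steered to $y$. In the compact case, continuity of $q$ gives $\dim E\le d$ near $y$. Every $x\in X$ can be steered arbitrarily close to $y$, by the definition of $K$ and contraction. In both cases, therefore, $\dim E\le d$ on $X$ and $\dim E=d$ on $K$.

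In the compact case, $E$ has a closed graph and constant dimension on $K$, so it is continuous there. If $d\ge1$, then $E$ is an invariant distribution. Irreducibility thus forces $d=0$.

Consequently, $q(x,\xi)\ge c|\xi|$ on $X$ for some $c>0$. In the compact case, this follows from continuity and compactness. In the controllable case, it follows from (17) along a connection from $x$ to $y$. Now (17) gives $c|\Phi(t,x,u)\xi|\le e^{b^*t}|\xi|$, that is, $k(b^*)\le1/c$. Hölder continuity of $V_{b^*}$ is (15) with $b=b^*$. ∎

### 5.5 Proof of Theorem 7

*(Item 1)* The equilibrium $p$ lies in $K$. Suppose that $E$ is an invariant distribution, and let $\mathcal E$ be the algebra of matrices that preserve $E(p)$. It is a proper subalgebra of $\mathbb R^{n\times n}$, and it contains the monodromy matrix of every loop at $p$. Constant loops give $e^{At}\in\mathcal E$ for $t\ge0$, so $A\in\mathcal E$. We obtain a contradiction by showing that $G\in\mathcal E$.

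For $h\in C_c^\infty(0,1)$, put $w:=\chi(d/ds)h$ and $z:=\sum_jh^{(j)}B_j$. The identity $(sI-A)\operatorname{adj}(sI-A)=\chi(s)I$ gives
$$\dot z=Az+Bw,\qquad z(0)=z(1)=0.$$
By controllability, there are smooth scalar inputs $w_1,\dots,w_n$ whose linearized responses at time $1$ form a basis of $\mathbb R^n$. Consider the inputs $u_0+(\varepsilon w+\sum_ic_iw_i)e$, which take values in $U$ for small $\varepsilon$ and $c$. The implicit function theorem gives a $C^1$ function $c(\varepsilon)$ with $c(0)=0$ for which they are loops at $p$. Since $z(1)=0$, we also have $c'(0)=0$.

The monodromy matrices of these loops lie in $\mathcal E$. So does their derivative at $\varepsilon=0$, which equals
$$e^A\int_0^1e^{-As}\big(Nw(s)+Q[z(s)]\big)e^{As}\,ds=e^A\int_0^1h(s)\,e^{-As}Ge^{As}\,ds.$$
The equality follows from (6) and integration by parts, because $\frac d{ds}(e^{-As}Ze^{As})=-e^{-As}(\operatorname{ad}_AZ)e^{As}$. Since $h$ is arbitrary, $e^{-As}Ge^{As}\in\mathcal E$ for $0<s<1$. Hence $G\in\mathcal E$.

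*(Item 2)* The set $\mathcal C^r$ is open. Indeed, strict inward pointing is an open condition, and $b^*<0$ is equivalent to $M(t)<1$ for some $t$, which is open in $C^1$. As $X$ is convex, each member of $\mathcal C^r$ satisfies Assumptions 1 and 3 with $\alpha=1$.

Fix $u_0\in\operatorname{int}U$ and $e\ne0$. By contraction, $f(\cdot,u_0)$ has a unique equilibrium $p$ in $X$. It is interior and its Jacobian is Hurwitz. So $p$ and $(A,B,N,Q)$ depend continuously on $f$.

The algebra generated by $A$ and $G$ is spanned by their products of length at most $n^2$. Multiply the controllability determinant by the sum of the squares of the $n^2\times n^2$ minors of this list of products. The result is a polynomial $\Delta(A,B,N,Q)$, and the test holds exactly when $\Delta\ne0$. This proves openness.

We next show that $\Delta$ is not identically zero, even on $\{N=0\}$. Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_i\in(-2,-1)$, $B=(1,\dots,1)^\top$ and $N=0$. Let $Q[z]_{ij}=z_j$, which corresponds to a term $|x|^2/2$ in each component of $f$. Then $(A,B)$ is controllable, and (6) gives
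$$G_{ij}=\prod_{l\ne j}(\lambda_i-\lambda_j-\lambda_l)>0.$$
The matrix $A$ generates all diagonal matrices, so $A$ and $G$ generate $\mathbb R^{n\times n}$.

Thus $\{\Delta\ne0\}$ is dense. Any small change of $(A,B,N,Q)$ is realized by adding to $f$ a small quadratic polynomial that vanishes at $(p,u_0)$. For systems $\dot x=g(x)+\bar Bu$, we keep $N=0$, and the perturbation can be chosen within that class. ∎

### 5.6 Proofs of Corollary 8, Theorem 9, and Corollary 13

Let $z$ be a piecewise $C^1$ curve in $X$. Differentiating $\tau\mapsto\phi(t-\tau,z(\tau),u(\tau+\cdot))$ gives the nonlinear variation of constants formula
$$z(t)-\phi(t,z(0),u)=\int_0^t\Phi\big(t-\tau,z(\tau),u(\tau+\cdot)\big)\big(\dot z(\tau)-f(z(\tau),u(\tau))\big)\,d\tau. \tag{18}$$

*(Corollary 8)* Take $z=\phi(\cdot,y,v)$ in (18), and integrate $\Phi(t,\cdot,u)$ along $[x,y]$. This gives the stated estimate with $M$ in place of $\beta$, and Theorem 6 completes the proof. The same estimate shows that $k\ge k(b)$ implies (2) for convex $X$. The converse stated in Section 2.1 follows by differentiating (2) with $v=u$ at interior points and using continuity of $\Phi$. ∎

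*(Theorem 9)* Connect $x$ to $y$ in time $T$, with transition matrix $\Phi$. Then $\|\Phi-I\|\le e^{LT}-1$, and (3) gives
$$V_b(y,\xi)\le V_b(y,\Phi\xi)+k(b)|\xi-\Phi\xi|\le e^{bT}V_b(x,\xi)+k(b)(e^{LT}-1)|\xi|.$$
Letting $T\to0$ gives $V_b(y,\xi)\le V_b(x,\xi)$, and equality follows by symmetry. By (3), the operator norm of $\Phi(t,x,u)$ induced by $V_b$ is at most $e^{bt}$. For a constant input, $\Phi(t,x,u)=I+t\,\mathsf D_xf(x,u)+o(t)$. Hence $\mu(\mathsf D_xf(x,u))\le b$. ∎

*(Corollary 13)* We may assume $\delta>0$. Let $x(t)$ and $z(t)$ be the solutions for $f$ and $g$ with the same initial state and input. By (18), $|z(t)-x(t)|\le k_0|b_0|^{-1}\sup|f-g|$. The coefficient matrices of the two variational systems therefore differ by at most $C\delta$ at all times. Variation of constants and Grönwall's inequality give
$$b^*(g)\le b+Ck_f(b)\,\delta\qquad\text{for all }b>b^*(f),$$
where $k_f$ is the optimal overshoot of $f$. For $b=b^*(f)+\delta^{1/n}$, item 2 of Theorem 6 gives $k_f(b)\le C\delta^{-(n-1)/n}$. Thus $b^*(g)\le b^*(f)+C\delta^{1/n}$. The constant depends only on the data, so the roles of $f$ and $g$ can be exchanged. ∎

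## References

[1] Y. Kawano and F. Bullo. Input-to-state stability implications in contraction theory. arXiv preprint, July 2026.

[2] W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34, 1998.

[3] F. Forni and R. Sepulchre. A differential Lyapunov framework for contraction analysis. *IEEE Trans. Automat. Control*, 59, 2014.

[4] F. Bullo. *Contraction Theory for Dynamical Systems*. Kindle Direct Publishing.

[5] D. Angeli. A Lyapunov approach to incremental stability properties. *IEEE Trans. Automat. Control*, 47, 2002.

[6] V. Andrieu, B. Jayawardhana, and L. Praly. Transverse exponential stability and applications. *IEEE Trans. Automat. Control*, 61, 2016.

[7] N. E. Barabanov. Lyapunov indicator of discrete inclusions, I–III. *Autom. Remote Control*, 49, 1988.

[8] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 166, 1992.

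[9] F. Wirth. The generalized spectral radius and extremal norms. *Linear Algebra Appl.*, 342, 2002.

[10] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*, 368, 2003.

[11] J. Epperlein and F. Wirth. The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633.

[12] M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

[13] B. Kalinin. Livšic theorem for matrix cocycles. *Ann. of Math.*, 173, 2011.

[14] J. Bochi and E. Garibaldi. Extremal norms for fiber-bunched cocycles. *J. Éc. polytech. Math.*, 6, 2019.

[15] F. Colonius and W. Kliemann. *The Dynamics of Control*. Birkhäuser, 2000.

[16] L. Elsner. The generalized spectral-radius theorem: An analytic-geometric proof. *Linear Algebra Appl.*, 220, 1995.

[17] D. L. Lukes. Global controllability of nonlinear systems. *SIAM J. Control*, 10, 1972.

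[18] V. Fromion, M. G. Safonov, and G. Scorletti. Necessary and sufficient conditions for Lur'e system incremental stability. In *Proc. European Control Conference*, 2003.
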